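# A finite test for local optimality in almost every smooth bilevel program with convex lower level

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel optimization problem; KKT reformulation; Spurious local solution; S-stationarity; Genericity

**Abstract.** To certify a local solution of a bilevel program through its KKT reformulation, one must in general examine every lower level multiplier. We show that one multiplier and a few linear programs almost always suffice. Let the data be $C^\infty$ and the lower level convex, and add linear terms to both objectives and constants to the constraints. For almost every such perturbation, the following holds at all feasible points satisfying the lower level MFCQ. Local optimality is equivalent to S-stationarity with one vector common to all lower level multipliers, together with one semidefiniteness condition. A local solution of the KKT reformulation is spurious exactly when some lower level constraint has a negative multiplier in the reformulation and can be given a zero lower level multiplier. Without perturbation, recognizing spurious solutions is NP-hard, even if the MPCC-LICQ holds at every lower level multiplier. For a slightly different perturbation, a Fritz John version of the test needs no constraint qualification.

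## 1. Introduction

Our subject is the optimistic bilevel program

$$\text{minimize } F(x,y)\ \text{ subject to } G(x)\le 0,\ y\in S(x), \tag{1.1}$$

where $x\in\mathbb R^n$ and $S(x)\subseteq\mathbb R^m$ is the solution set of the lower level problem

$$\text{minimize } f(x,y)\ \text{ subject to } y\in K(x):=\{y\mid g(x,y)\le 0\}. \tag{1.2}$$

The maps $G$ and $g$ have $k$ and $p$ components. Throughout, $F,G$ are at least $C^1$, $f,g$ are at least $C^2$, and $f(x,\cdot)$, $g_i(x,\cdot)$ are convex for every $x$. With $z=(x,y)$ and $\mathcal L(z,u):=\nabla_yf(z)+\nabla_yg(z)^\top u$, the classical KKT reformulation is the mathematical program with complementarity constraints (MPCC)

$$\text{minimize } F(z)\ \text{ subject to }\begin{cases}G(x)\le0,\quad \mathcal L(z,u)=0,\\ u\ge0,\quad g(z)\le0,\quad u^\top g(z)=0.\end{cases}\tag{1.3}$$

Let $\Lambda(z)$ be the set of $u$ for which $(z,u)$ is feasible in (1.3). The lower level Mangasarian–Fromovitz constraint qualification (MFCQ) at $\bar z$ reads

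$$[\nabla_yg(\bar z)^\top u=0,\ u\ge0,\ u^\top g(\bar z)=0]\ \Longrightarrow\ u=0. \tag{1.4}$$

Dempe and Zemkoho [1] base their study of (1.3) on the following result of Dempe and Dutta.

**Theorem 1.1** ([2]). *A feasible point $\bar z$ satisfying (1.4) is a local solution of (1.1) if and only if $(\bar z,u)$ is a local solution of (1.3) for every $u\in\Lambda(\bar z)$.*

A local solution $(\bar z,\bar u)$ of (1.3) is called *spurious* if $\bar z$ does not solve (1.1) locally. To exclude this by Theorem 1.1, one may have to examine a continuum of multipliers. Under the constant rank condition the vertices of $\Lambda(\bar z)$ suffice [2], but their number can be exponential.

Call $\lambda=(\alpha,\beta,\gamma)\in\mathbb R^{k+p+m}$ an *S-multiplier for* $u\in\Lambda(\bar z)$ if, with all functions evaluated at $(\bar z,u)$,

$$\nabla_z F+\nabla_zG^\top\alpha+\nabla_z g^\top\beta+\nabla_z\mathcal L^\top\gamma=0, \tag{1.5}$$
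$$\alpha\ge0,\qquad \alpha^\top G=0, \tag{1.6}$$
$$\beta_ig_i=0,\qquad u_i\nabla_yg_i\gamma=0\quad\text{for all } i, \tag{1.7}$$
$$\beta_i\ge0,\qquad \nabla_yg_i\gamma\ge0\quad\text{whenever } u_i=g_i=0. \tag{1.8}$$

**Definition 1.2.** A *common S-multiplier* at $\bar z$ is one vector $\lambda$ that is an S-multiplier for all $u\in\Lambda(\bar z)$.

This is [1, Definition 1.4] with its quantifiers in the printed order. The arguments of [1] produce multipliers that may depend on $u$, which is presumably what was intended. In the printed order, Corollaries 4.5 and 4.11 of [1] fail (Example 4.5). That order is nevertheless attractive: since (1.5) is affine in $u$, it turns the continuum of conditions into one finite linear system. We show that it is the right order for almost all problems.

Consider the perturbed data

$$F(z)+a^\top z,\qquad G(x)+c,\qquad f(z)+v^\top y,\qquad g(z)+b. \tag{1.9}$$

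These perturbations preserve convexity and leave all constraint gradients unchanged.

**Theorem 1.3.** *Let $F,G,f,g$ be $C^\infty$, with convex lower level. For almost every $(a,b,c,v)$, the following holds for the perturbed problem at every feasible point $\bar z$ satisfying (1.4).*

1. *The point $\bar z$ is B-stationary for (1.1) if and only if it has a common S-multiplier. This multiplier is unique.*
2. *Fix any $u\in\Lambda(\bar z)$. Then $\bar z$ is a local solution of (1.1) if and only if it has a common S-multiplier and the quadratic form (3.10) is nonnegative on the subspace (3.9). In that case the objective grows at least quadratically on the feasible set near $\bar z$.*
3. *Let $(\bar z,\bar u)$ be a local solution of (1.3). It has a unique S-multiplier $(\alpha,\beta,\gamma)$, and $\bar z$ is a local solution of (1.1) if and only if*
$$\min\{u_i\mid u\in\Lambda(\bar z)\}>0\quad\text{for every } i \text{ with } \beta_i<0. \tag{1.10}$$

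Thus at most $p$ linear programs decide whether a local solution of (1.3) is spurious. The dimensions are arbitrary, and we assume neither uniqueness of the lower level solution nor any rank condition.

Perturbation does not remove spurious solutions. Take $F=x+y/2$, $f=y$ and $g=(x-y,-x-y)$, so that $S(x)=\{|x|\}$. Every $(0,0,u)$ with $u\in\Lambda(0)$ and $u_1>0$ is spurious, and this configuration survives all small perturbations. The test detects it, because $\beta=(-1/4,3/4)$ and $\min u_1=0$.

Some exceptional set is unavoidable. Checking local optimality is hard already for linear bilevel programs [3]. Theorem 4.6 shows that it remains hard, at first order, when the lower level is strongly convex and (1.3) satisfies the MPCC linear independence constraint qualification (MPCC-LICQ) at every multiplier.

The model for our result is the theorem of Spingarn and Rockafellar [4] on generic nonlinear programs, which Scholtes and Stöhr [5] carried over to MPCCs. The generic nondegeneracy of MPCC solutions does not transfer to (1.3), whose local solutions are never isolated when $\Lambda(\bar z)$ is not a singleton. Bouza Allende and Still [6] studied generic properties of the KKT and Fritz John reformulations, including the MPCC-LICQ. For one upper level variable and possibly nonconvex lower levels, the generic feasible set is described in [7] and generic partial calmness is proved in [8]. Lower level regularity at every $x$ cannot be achieved by small perturbations [9]. Qualification conditions and necessary conditions allowing nonunique multipliers are developed in [10–12]. To our knowledge, none of these works gives a finite necessary and sufficient test in arbitrary dimensions.

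The new ingredient is a linear independence condition involving *two* lower level multipliers at once. It forces the S-multipliers for different $u$ to agree. It also holds almost surely, although the system describing two multipliers is typically singular.

Section 2 collects the tools. Section 3 develops the theory for a general problem with implicit variables. Section 4 applies it to (1.3) and discusses the exceptional problems. Section 5 treats the primal KKT reformulation and removes (1.4).

For a matrix $B$, we write $B_i$ for its $i$th row and $B_J$ for the rows indexed by $J$, and similarly for vectors. Norms are Euclidean, and "almost every" refers to Lebesgue measure.

## 2. Basic definitions and background material

Let $\bar z\in\Omega\subseteq\mathbb R^N$. The tangent cone $T_\Omega(\bar z)$ consists of all limits of $(z^j-\bar z)/t_j$ with $z^j\in\Omega$ and $t_j\downarrow0$. Its polar is the Fréchet normal cone $\widehat N_\Omega(\bar z)$. The point $\bar z$ is *B-stationary* for minimizing $F$ over $\Omega$ if $-\nabla F(\bar z)\in\widehat N_\Omega(\bar z)$. Every local solution has this property. The Fréchet coderivative of a set-valued map $Q$ at a point of its graph is
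$$\widehat D^*Q(\bar z,\bar y^*)(\gamma):=\{z^*\mid(z^*,-\gamma)\in\widehat N_{\operatorname{gph}Q}(\bar z,\bar y^*)\}.$$

**Theorem 2.1** (Hoffman [13]). *If $P=\{u\ge0\mid Mu=d\}$ is nonempty, there is $\kappa>0$ such that $\operatorname{dist}(u,P)\le\kappa\|Mu-d\|$ for all $u\ge0$.*

An MPCC with $C^1$ data satisfies the MPCC-LICQ at a feasible point if the constraint functions vanishing there have linearly independent gradients. Here the two members of a complementarity pair count separately, and their product is omitted.

**Theorem 2.2** ([14,15]). *At a B-stationary point of an MPCC satisfying the MPCC-LICQ, the gradient of the objective is a unique combination of these gradients. The coefficients have the usual KKT signs for the ordinary inequalities, and for both members of each pair whose members both vanish.*

We use Sard's theorem in the following elementary form, which does not require zero to be a regular value.

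**Lemma 2.3.** *Let $\Phi(\omega,\pi)$ be a $C^\infty$ map on an open subset of $\mathbb R^d\times\mathbb R^s$. For almost every $\pi$,*
$$\operatorname{range}\nabla_\pi\Phi(\omega,\pi)\subseteq\operatorname{range}\nabla_\omega\Phi(\omega,\pi)\quad\text{whenever }\Phi(\omega,\pi)=0. \tag{2.1}$$

**Proof.** For each set $R$ of components, possibly empty, let $M_R$ be the manifold on which $\Phi_R=0$ and $\nabla\Phi_R$ has full row rank. By Sard's theorem, almost every $\pi$ is a regular value of all the projections $M_R\to\mathbb R^s$. Given such a $\pi$ and a zero $(\omega,\pi)$, let $R$ index a basis of the row space of $\nabla\Phi(\omega,\pi)$. The tangent space of $M_R$ at this point is $\ker\nabla\Phi(\omega,\pi)$. It projects onto $\mathbb R^s$, which is (2.1). □

## 3. Optimization problem with affine implicit variables

In this section $F,G,g,\phi,B$ are arbitrary $C^1$ functions of $z\in\mathbb R^N$, with values in $\mathbb R$, $\mathbb R^k$, $\mathbb R^p$, $\mathbb R^l$ and $\mathbb R^{q\times l}$, where $q\ge p$. Put $\mathcal L(z,u):=\phi(z)+B(z)^\top u$ and
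$$\mathcal C:=\{(z,u)\mid G(z)\le0,\ g(z)\le0,\ u\ge0,\ \mathcal L(z,u)=0,\ u_ig_i(z)=0\ (i\le p)\}.$$
Let $Z$ be the projection of $\mathcal C$ to the $z$-space. We compare the problems

$$\text{minimize } F(z)\ \text{ subject to } z\in Z, \tag{3.1}$$
$$\text{minimize } F(z)\ \text{ subject to } (z,u)\in\mathcal C. \tag{3.2}$$

In the terminology of [16], $u$ is an implicit variable of (3.1).

Fix $\bar z\in Z$ and let $\Lambda:=\{u\mid(\bar z,u)\in\mathcal C\}$. Functions written without argument are evaluated at $\bar z$. Define
$$A:=\{j\mid G_j=0\},\qquad I:=\{i\le p\mid g_i=0\},\qquad \bar I:=I\cup\{p+1,\dots,q\},$$
$$J:=\{i\mid u_i>0\text{ for some }u\in\Lambda\},\qquad E:=\{i\mid u_i>0\text{ for all }u\in\Lambda\}.$$
Then $E\subseteq J\subseteq\bar I$. By convexity, the points with support $J$ are dense in $\Lambda$. Let $u^*$ be one of them. The affine hull of $\Lambda$ is $u^*+V$, where
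$$V:=\{\xi\in\mathbb R^q\mid B^\top\xi=0,\ \xi_i=0\ (i\notin J)\}.$$
The counterpart of (1.4) is
$$[B^\top u=0,\ u\ge0,\ u_i=0\ (i\notin\bar I)]\ \Longrightarrow\ u=0. \tag{3.3}$$

For $\lambda=(\alpha,\beta,\gamma)$, set
$$L(z,u,\lambda):=F(z)+\alpha^\top G(z)+\beta^\top g(z)+\gamma^\top\mathcal L(z,u),$$
$$D(u)\lambda:=\nabla G^\top\alpha+\nabla g^\top\beta+\nabla_z\mathcal L(\bar z,u)^\top\gamma,$$
$$W(u):=\{\lambda\mid\alpha_j=0\ (j\notin A),\ \beta_i=0\ (i\notin I),\ B_i\gamma=0\text{ whenever }u_i>0\}.$$
Let $C(\gamma)$ be the Jacobian of $z\mapsto B(z)\gamma$ at $\bar z$. Then $D(u')\lambda-D(u)\lambda=C(\gamma)^\top(u'-u)$.

In (3.2), the multiplier of the constraint $u_i\ge0$ is $B_i\gamma$. Hence the MPCC-LICQ at $(\bar z,u)$ says that $D(u)$ is injective on $W(u)$. We strengthen it as follows.

**Definition 3.1.** The *pairwise LICQ* holds at $\bar z$ if, for all $u,u'\in\Lambda$,
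$$[\lambda\in W(u),\ \lambda'\in W(u'),\ D(u)\lambda=D(u')\lambda']\ \Longrightarrow\ \lambda=\lambda'. \tag{3.4}$$

An S-multiplier for $u$, as furnished by Theorem 2.2, is a vector $\lambda\in W(u)$ with $\nabla F+D(u)\lambda=0$ that satisfies (3.6) below and has $\beta_i\ge0$ for those $i\in I$ with $u_i=0$. Consequently, $\lambda$ is a common S-multiplier if and only if

$$\lambda\in W(u^*),\qquad\nabla F+D(u^*)\lambda=0,\qquad C(\gamma)^\top\xi=0\quad(\xi\in V), \tag{3.5}$$
$$\alpha\ge0,\qquad B_i\gamma\ge0\quad(i\in\bar I), \tag{3.6}$$
$$\beta_i\ge0\quad(i\in I\setminus E). \tag{3.7}$$

A single local solution of (3.2) already yields all of these conditions except the last.

**Proposition 3.2.** *Let the pairwise LICQ hold at $\bar z$, and let $(\bar z,\bar u)$ be a local solution of (3.2). Then its S-multiplier satisfies (3.5) and (3.6).*

**Proof.** Since $F$ does not depend on $u$, the point $(\bar z,u)$ is a local solution for every $u\in\Lambda$ near $\bar u$. By Theorem 2.2, each such $u$ has an S-multiplier. By (3.4), all of them equal one vector $\lambda$, which satisfies (3.6).

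Choose such a $u$ with support $J$. Then $\lambda\in W(u)=W(u^*)$. For $\xi\in V$ and small $t>0$, the point $u+t\xi$ also lies in $\Lambda$ near $\bar u$. Subtracting the two stationarity equations gives $C(\gamma)^\top\xi=0$. The stationarity equation therefore holds on all of $u+V$, and in particular at $u^*$. □

**Lemma 3.3.** *Assume (3.3), and let $\lambda$ be a common S-multiplier. Consider points $(z,u)$ with $g(z)\le0$, $u\ge0$ and $u_ig_i(z)=0$ for $i\le p$, such that $r:=\|z-\bar z\|+\|\mathcal L(z,u)\|$ is sufficiently small. Let $\hat u$ be the projection of $u$ onto $\Lambda$. Then $\|u-\hat u\|=O(r)$, $u_i=0$ for $i\notin\bar I$, $g_i(z)=0$ for $i\in I\cap E$, and*
$$\begin{aligned}F(z)+\alpha^\top G(z)+\gamma^\top\mathcal L(z,u)={}&L(z,\hat u,\lambda)+(u-\hat u)^\top(B(z)-B)\gamma\\&+\sum_{i\in I\setminus E}\beta_i|g_i(z)|+\sum_{i\in\bar I\setminus J}u_iB_i\gamma.\end{aligned}\tag{3.8}$$
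*In particular, the left-hand side is at least $F(\bar z)+o(r)$.*

**Proof.** For $i\notin\bar I$ we have $g_i(z)<0$, and so $u_i=0$. The vectors $u$ stay bounded as $r\to0$, since otherwise a limit of $u/\|u\|$ would violate (3.3). For the same reason $\Lambda$ is compact. Thus $\mathcal L(\bar z,u)=O(r)$, and Theorem 2.1 gives $\|u-\hat u\|=O(r)$. For $i\in I\cap E$ it follows that $u_i>0$, whence $g_i(z)=0$.

The left-hand side of (3.8) equals
$$L(z,u,\lambda)-\beta^\top g(z)=L(z,\hat u,\lambda)+(u-\hat u)^\top B(z)\gamma-\beta^\top g(z).$$
Since $B_J\gamma=0$ and $\hat u$ is supported in $J$, this is the right-hand side.

Both sums in (3.8) are nonnegative, and the second term is $O(r^2)$. Moreover, $L(\bar z,\hat u,\lambda)=F(\bar z)$ and $\nabla_zL(\bar z,\hat u,\lambda)=0$ for all $\hat u$ in the compact set $\Lambda$. This gives the last assertion. □

**Theorem 3.4.** *Let (3.3) and the pairwise LICQ hold at $\bar z$. Then $\bar z$ is B-stationary for (3.1) if and only if it has a common S-multiplier. This multiplier is unique.*

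**Proof.** If $(w,\xi)\in T_{\mathcal C}(\bar z,u)$, then $w\in T_Z(\bar z)$. So B-stationarity of $\bar z$ implies B-stationarity of $(\bar z,u)$ for every $u\in\Lambda$. Theorem 2.2 and (3.4) then yield a unique common S-multiplier. Conversely, Lemma 3.3 gives $F(z)\ge F(\bar z)+o(\|z-\bar z\|)$ on $Z$, because $\alpha^\top G(z)\le0$ there. □

We turn to second order and let the data be $C^2$. For $u\in\Lambda$, define the subspace
$$\mathcal T(u):=\{(w,\xi)\mid\nabla G_Aw=0,\ \nabla g_Iw=0,\ \nabla_z\mathcal L(\bar z,u)w+B^\top\xi=0,\ \xi_i=0\ (i\notin J)\}. \tag{3.9}$$
For given $\lambda$, the Hessian form of $L$ with respect to $(z,u)$ is
$$H_u(w,\xi):=w^\top\nabla^2_{zz}L(\bar z,u,\lambda)w+2\xi^\top C(\gamma)w. \tag{3.10}$$

**Definition 3.5.** The point $\bar z$ is *regular* if the pairwise LICQ holds there and, for all $u\in\Lambda$ and $\lambda\in W(u^*)$ with $\nabla F+D(u)\lambda=0$, the following conditions hold.

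(a) The numbers $\alpha_j$ $(j\in A)$, $\beta_i$ $(i\in I)$ and $B_i\gamma$ $(i\in\bar I\setminus J)$ are nonzero.

(b) Every kernel vector of the Hessian of $L$ at $(\bar z,u,\lambda)$, taken with respect to $(z,u_J,\alpha_A,\beta_I,\gamma)$, vanishes outside its $u_J$-block.

**Theorem 3.6.** *Let $\bar z$ be regular and satisfy (3.3). The following are equivalent.*

1. *$\bar z$ is a local solution of (3.1).*
2. *There is a common S-multiplier, and $H_u\ge0$ on $\mathcal T(u)$ for some $u\in\Lambda$.*
3. *There is a common S-multiplier, and $H_u(w,\xi)>0$ for all $u\in\Lambda$ and all $(w,\xi)\in\mathcal T(u)$ with $w\ne0$.*
4. *For some $\varepsilon>0$, $F(z)\ge F(\bar z)+\varepsilon\|z-\bar z\|^2$ for all $z\in Z$ near $\bar z$.*

*If $(\bar z,\bar u)$ is a local solution of (3.2), these statements hold if and only if its S-multiplier satisfies (3.7).*

**Proof.** Clearly 4 implies 1. We prove the remaining claims in four steps.

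*Step 1: 1 implies 2.* Let $(\bar z,u)$ be any local solution of (3.2) such that $u$ has support $J$. Near this point, the equations
$$G_A(z)=0,\qquad g_I(z)=0,\qquad\mathcal L(z,u)=0,\qquad u_i=0\quad(i\notin J)$$
define a subset of $\mathcal C$. Their gradients are independent by the MPCC-LICQ. The classical second order necessary condition gives $H_u\ge0$ on $\mathcal T(u)$, where $\lambda$ is the S-multiplier for $u$. Under statement 1 this applies to $u^*$, and $\lambda$ is common by Theorem 3.4.

*Step 2: 2 implies 3.* For every $u\in\Lambda$, the map $D(u)$ is injective on $W(u^*)\subseteq W(u)$. Hence the equations in (3.9) are independent. So $\mathcal T(u)$ has constant dimension and depends continuously on $u$.

We claim that the kernel of the symmetric bilinear form of $H_u$ on $\mathcal T(u)$ is $\{0\}\times V$. This space lies in the kernel by (3.5). Conversely, let $(w,\xi)$ lie in the kernel. Then $\nabla^2_{(z,u_J)}L\,(w,\xi_J)$ is orthogonal to $\mathcal T(u)$, so it is a combination of the gradients of $G_A,g_I,\mathcal L$ with respect to $(z,u_J)$. Therefore $(w,\xi_J)$ extends to a kernel vector of the Hessian in (b). It follows that $w=0$, and then $\xi\in V$ by (3.9).

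Thus the rank of $H_u$ on $\mathcal T(u)$ is constant. The numbers of positive and negative eigenvalues are both lower semicontinuous in $u$, and their sum is constant. Both are therefore constant on the connected set $\Lambda$. By statement 2 there are no negative eigenvalues, and statement 3 follows from the description of the kernel.

*Step 3: 3 implies 4.* Otherwise there are $(z^j,u^j)\in\mathcal C$ with
$$0<t_j:=\|z^j-\bar z\|\to0,\qquad F(z^j)\le F(\bar z)+t_j^2/j.$$
By Lemma 3.3, we may assume that $u^j$ and $\hat u^j$ converge to some $u\in\Lambda$, and that
$$(z^j-\bar z,\ u^j-\hat u^j)/t_j\to(w,\xi),\qquad\|w\|=1.$$
Expanding (3.8) to second order gives
$$F(z^j)-F(\bar z)=\tfrac12t_j^2\big(H_u(w,\xi)+o(1)\big)+\sum_{i\in A}\alpha_i|G_i(z^j)|+\sum_{i\in I\setminus E}\beta_i|g_i(z^j)|+\sum_{i\in\bar I\setminus J}u^j_iB_i\gamma.$$
By (a), (3.6) and (3.7), all coefficients in the three sums are positive. Hence $H_u(w,\xi)\le0$, and every summand is $O(t_j^2)$. Together with Lemma 3.3, this shows that $G_A(z^j)$, $g_I(z^j)$ and $u^j_i$ for $i\notin J$ are $O(t_j^2)$. Thus $\nabla G_Aw=0$, $\nabla g_Iw=0$ and $\xi_i=0$ for $i\notin J$.

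Dividing $\mathcal L(z^j,u^j)-\mathcal L(\bar z,\hat u^j)=0$ by $t_j$ yields the remaining equation of (3.9) in the limit. So $(w,\xi)\in\mathcal T(u)$, contradicting statement 3.

*Step 4: the final assertion.* Let $\lambda$ be the S-multiplier of the local solution $(\bar z,\bar u)$. If statement 1 holds, $\lambda$ equals the common S-multiplier by uniqueness, and so satisfies (3.7). Conversely, if $\lambda$ satisfies (3.7), it is common by Proposition 3.2. Choose $u\in\Lambda$ with support $J$ so close to $\bar u$ that $(\bar z,u)$ is a local solution of (3.2). Step 1 then gives statement 2. □

It remains to show that regularity is typical.

**Theorem 3.7.** *Let $G,g,\phi$ be $C^\infty$ functions of $z$ and of a parameter $\theta$ in an open subset of $\mathbb R^s$. Assume that $\nabla_\theta(G,g,\phi)$ has full row rank everywhere. Let $F$ and $B$ be $C^\infty$ functions of $z$ alone, and replace the objective by $F(z)+a^\top z$. Then:*

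1. *For almost every $\theta$, the pairwise LICQ holds at every point of $Z$.*
2. *For almost every $(a,\theta)$, every point of $Z$ is regular.*

**Proof.** We apply Lemma 2.3 to finitely many maps, indexed by the possible index sets, and discard the union of the exceptional sets. Entries of $u,u',\alpha,\beta$ not listed as variables are set to zero.

*Step 1: the pairwise LICQ.* For index sets $A,I,J_1,J_2$, take the variables $\omega=(z,u_{J_1},u'_{J_2})$, the parameter $\theta$, and
$$\Phi=\big(G_A,\ g_I,\ \mathcal L(z,u),\ \mathcal L(z,u')\big).$$
Suppose the premise of (3.4) holds at $\bar z$, and let $J_1,J_2$ be the supports of $u,u'$. Then $\Phi=0$, and the vector
$$\zeta:=(\alpha_A-\alpha'_A,\ \beta_I-\beta'_I,\ \gamma,\ -\gamma')$$
satisfies
$$\nabla_\omega\Phi^\top\zeta=\big(D(u)\lambda-D(u')\lambda',\ B_{J_1}\gamma,\ -B_{J_2}\gamma'\big)=0.$$
By (2.1), also $\nabla_\theta\Phi^\top\zeta=0$. As $B$ does not depend on $\theta$, this reads $\nabla_\theta(G,g,\phi)^\top(\lambda-\lambda')=0$. Hence $\lambda=\lambda'$.

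*Step 2: condition (b).* For index sets $A,I,J$, take $\omega=(z,u_J,\alpha_A,\beta_I,\gamma)$, $\pi=(a,\theta)$ and
$$\Phi=\nabla_\omega L=\big(\nabla_zL,\ B_J(z)\gamma,\ G_A,\ g_I,\ \mathcal L\big). \tag{3.11}$$
Every triple $(\bar z,u,\lambda)$ considered in Definition 3.5 is a zero of such a map.

The range of $\nabla_\pi\Phi$ is the space $Y$ of all vectors with vanishing second block. Indeed, that block does not depend on $\pi$, the last three blocks can be moved freely by $\theta$, and the first can then be adjusted by $a$. By (2.1), the range of the symmetric matrix $\nabla_\omega\Phi$ contains $Y$. Its kernel therefore lies in $Y^\perp$, which is (b).

*Step 3: one additional equation.* Let $h$ be a fixed $C^\infty$ function of $(z,\alpha_A,\beta_I,\gamma)$, and apply Lemma 2.3 also to $(\Phi,h)$. We claim that, for almost every $\pi$ and at each zero of $(\Phi,h)$,
$$(C(\gamma)\,\delta z+B\,\delta\gamma)_J=0\ \Longrightarrow\ \nabla h\,(\delta z,\delta\alpha_A,\delta\beta_I,\delta\gamma)=0. \tag{3.12}$$
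Put $\delta\omega:=(\delta z,0,\delta\alpha_A,\delta\beta_I,\delta\gamma)$. The premise says that $\nabla_\omega\Phi\,\delta\omega\in Y$, so this vector equals $\nabla_\pi\Phi\,\delta\pi$ for some $\delta\pi$. Inclusion (2.1) for $(\Phi,h)$ provides $\delta\omega'$ with
$$\nabla_\omega\Phi\,\delta\omega'=\nabla_\pi\Phi\,\delta\pi,\qquad\nabla_\omega h\,\delta\omega'=0.$$
By Step 2, $\delta\omega-\delta\omega'$ vanishes outside its $u_J$-block. Since $h$ does not depend on $u$, (3.12) follows.

*Step 4: condition (a).* Use (3.12) with $\delta z=0$. The choices $h=\alpha_j$ and $h=\beta_i$, with $\delta\gamma=0$, show that these functions cannot vanish for $j\in A$ or $i\in I$.

Now let $i\in\bar I\setminus J$, take $h=B_i(z)\gamma$, and suppose that $h=0$. By (3.12), $B_J\delta\gamma=0$ implies $B_i\delta\gamma=0$. So $B_i=\xi^\top B$ for some $\xi$ supported in $J$. With $e_i$ the $i$th unit vector, $u^*+t(e_i-\xi)\in\Lambda$ for small $t>0$. This contradicts $i\notin J$. □

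**Remark 3.8.** Nothing in this section requires $\phi$ or the rows of $B$ to be gradients. The results also apply to constraints given by KKT systems of variational inequalities or generalized Nash games.

## 4. The classical KKT reformulation

### 4.1. Almost all problems

**Proof of Theorem 1.3.** Apply Section 3 to the data (1.9), with $q=p$, $\theta=(c,b,v)$, $\phi=\nabla_yf+v$ and $B=\nabla_yg$. The Jacobian with respect to $\theta$ in Theorem 3.7 is the identity. Hence all points of $Z$ are regular for almost every perturbation.

Problem (3.2) is (1.3), and (3.3) is (1.4). By convexity, every point of $Z$ is feasible for (1.1). Since (1.4) persists at nearby feasible points, these have lower level multipliers. So $Z$ and the feasible set of (1.1) coincide near $\bar z$.

Item 1 is now Theorem 3.4, and items 2 and 3 follow from Theorem 3.6. For item 3, note that $\Lambda$ is compact, so (3.7) is equivalent to (1.10). □

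The proof shows that item 1 needs no perturbation of $F$. It holds for almost every $(b,c,v)$, simultaneously for all $C^1$ objectives. We also obtain a finite version of Theorem 1.1.

**Corollary 4.1.** *In the situation of Theorem 1.3, with $p\ge1$, let $u^i$ minimize the $i$th coordinate over $\Lambda(\bar z)$. Then $\bar z$ is a local solution of (1.1) if and only if $(\bar z,u^1),\dots,(\bar z,u^p)$ are local solutions of (1.3).*

**Proof.** Necessity is clear. Conversely, the $p$ S-multipliers coincide by (3.4). If $\beta_i<0$, then (1.7) and (1.8) for $u^i$ force $u^i_i>0$. Thus (1.10) holds. □

**Remark 4.2.** (i) The test in item 2 of Theorem 1.3 involves no enumeration. Minimizing and maximizing each coordinate over $\Lambda(\bar z)$ takes $2p$ linear programs. These give $E$, $J$ and, by averaging, $u^*$. It remains to solve the linear equations (3.5), inspect the signs (3.6)–(3.7), and check one matrix for semidefiniteness.

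(ii) If (1.10) fails, the linear program returns $u\in\Lambda(\bar z)$ with $u_i=0$ and $\beta_i<0$. By (3.4), this $u$ has no S-multiplier. Hence (1.3) has a tangent direction of strict descent at $(\bar z,u)$, and a local method can be restarted there.

The constant rank condition, which we did not assume, holds almost surely at solutions when $g$ is analytic.

**Proposition 4.3.** *Let the data be $C^\infty$ and $g$ real analytic. For almost every perturbation (1.9) and every local solution $(\bar z,\bar u)$ of (1.3), each family of rows of $\nabla_yg$ has constant rank near $\bar z$.*

**Proof.** Use (3.12) for the countably many functions $h(z)$ that are minors of $\nabla_yg$ or partial derivatives of such minors, of any order. By Proposition 3.2, the S-multiplier gives a zero of (3.11), and $C(\gamma)\delta z$ is orthogonal to $V$ for every $\delta z$. Hence $(C(\gamma)\delta z)_J\in\operatorname{range}B_J$, and the premise of (3.12) can be met for every $\delta z$.

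So $h(\bar z)=0$ implies $\nabla h(\bar z)=0$. By induction and analyticity, a minor that vanishes at $\bar z$ vanishes identically. □

For polynomial data, polynomially many random bits are enough.

**Proposition 4.4.** *Let $F,G,f,g$ be polynomials of degree at most $d\ge2$. Draw the entries of $(a,b,c,v)$ independently and uniformly from a finite set $\Sigma\subset\mathbb R$. Then the conclusions of Theorem 1.3 hold with probability at least $1-d^{\,C(n+m+k+p)}/|\Sigma|$, where $C$ is an absolute constant.*

**Proof.** Put $\nu=n+m+k+p$. The proof of Theorem 3.7 uses $2^{O(\nu)}$ polynomial maps $\Phi$, each of degree $O(d)$ with $O(\nu)$ variables and components. The parameters violating (2.1) for one of them lie in the projection of the complex algebraic set
$$\{(\omega,\pi,\zeta,\eta)\mid\Phi=0,\ \nabla_\omega\Phi^\top\zeta=0,\ \eta^\top\nabla_\pi\Phi^\top\zeta=1\}.$$
This projection is constructible. It is also null, by Lemma 2.3 applied to real and imaginary parts. Its Zariski closure is therefore proper.

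We use three facts from [17]: Bézout's inequality, that degree does not increase under linear projection, and that a proper algebraic set of degree $D$ lies in a hypersurface of degree at most $D$. Taking the product over all maps $\Phi$, they give a nonzero polynomial of degree $d^{O(\nu)}$ vanishing at all exceptional parameters. By [18], it vanishes at the random point with probability at most its degree divided by $|\Sigma|$. □

### 4.2. Exceptional problems

The pairwise LICQ cannot be replaced by the MPCC-LICQ at every multiplier.

**Example 4.5.** For $x,y\in\mathbb R^2$, let
$$F=y_1,\quad G=-x_1,\quad f=y_2+\tfrac12\|y\|^2,\quad g=(x_2-y_2-x_1y_1,\ -y_2-2x_1y_1).$$
Condition (1.4) holds everywhere, and $\mathcal L=0$ means
$$y_1=(u_1+2u_2)x_1,\qquad u_1+u_2=1+y_2.$$
Hence the origin is a global solution of (1.1), and $\Lambda(0)$ is the standard simplex.

Suppose that $D(u)\lambda=0$ and $\beta^\top\nabla_yg\,\gamma\ge0$. Multiplying the $y$-component by $\gamma$ gives $\gamma=0$, since $\nabla_y\mathcal L$ is the identity. Then $\alpha=0$ and $\beta=0$, because $\nabla G,\nabla g_1,\nabla g_2$ are independent. This verifies the basic constraint qualification (4.3) of [1] for every $u$. As $\nabla_yg_1=\nabla_yg_2$ at the origin, it also verifies the MPCC-LICQ, and hence the Guignard condition [15].

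However, the $y_1$- and $x_1$-components of (1.5) force $\gamma_1=-1$ and $\alpha=u_1+2u_2$. No vector satisfies (1.5) for all $u\in\Lambda(0)$. So the multipliers in [1, Corollaries 4.5 and 4.11] must be allowed to depend on $u$.

This dependence can encode hard problems.

**Theorem 4.6.** *It is NP-hard to decide whether a given local solution $(0,\bar u)$ of (1.3) is spurious, even for instances with the following properties:*

1. *$F$ and $G$ are linear, $f$ is quadratic and strongly convex in the lower level variables, and the $g_i$ are quadratic and convex in these variables.*
2. *Condition (1.4) holds, and the MPCC-LICQ holds at $(0,u)$ for every $u\in\Lambda(0)$.*
3. *$\Lambda(0)$ is a simplex, and each of its vertices gives a local solution of (1.3).*

*For the same instances, it is NP-hard to decide whether the origin fails to be B-stationary for (1.1).*

**Proof.** Let $M$ be the adjacency matrix of a graph on $p$ vertices, let $r\ge2$ be an integer, and put $\vartheta:=1-1/r-1/r^2$. Take upper level variables $(s,x)\in\mathbb R^{1+p}$, lower level variables $(t,y,y')\in\mathbb R^{1+2p}$, and
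$$F=\vartheta s+r\sum_j(y_j-y'_j),\qquad G=-s,$$
$$f=t+\tfrac12\big(t^2+\|y\|^2+\|y'\|^2\big),\qquad g_i=x_i-t+\frac{y_i^2}{2r}-s\,(M(y+y'))_i.$$
Property 1 is clear, and property 2 follows as in Example 4.5. The equation $\mathcal L=0$ reads
$$\sum_iu_i=1+t,\qquad y_j=\frac{s(Mu)_j}{1+u_j/r},\qquad y'_j=s(Mu)_j. \tag{4.1}$$
Thus $\Lambda(0)$ is the standard simplex $\Delta$. On the feasible set of (1.3),
$$F=s\,(\vartheta-R(u)),\qquad R(u):=\sum_j\frac{u_j(Mu)_j}{1+u_j/r}.$$
At each vertex of $\Delta$ we have $R=0<\vartheta$, which gives property 3.

Suppose that the graph has no clique of size $r$. The Motzkin–Straus theorem [19] states that $\max_\Delta u^\top Mu=1-1/\omega$, where $\omega$ is the clique number. So $R\le1-1/(r-1)<\vartheta$ on $\Delta$. By (4.1), the multipliers of feasible points near the origin are close to $\Delta$. Hence $F\ge0$ at these points, and the origin is a local solution of (1.1).

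Suppose instead that there is such a clique, and let $u$ be the uniform distribution on it. Then
$$R(u)=\frac{1-1/r}{1+1/r^2}>\vartheta.$$
For $s\ge0$, put $t=0$, define $y,y'$ by (4.1), and choose $x=O(s^2)$ so that $g=0$. This is a smooth feasible arc from the origin along which $F$ has negative derivative. So the origin is not even B-stationary. This reduces the clique problem to both questions. □

## 5. The primal KKT and Fritz John reformulations

Let $Q(x,y)$ be the normal cone to $K(x)$ at $y$, empty if $y\notin K(x)$. The primal KKT reformulation replaces $y\in S(x)$ by $0\in\nabla_yf(z)+Q(z)$. It is observed in [1, Section 5] that S-type conditions for this problem are hard to obtain, because Fréchet normals have a poor calculus. A common S-multiplier supplies them.

**Proposition 5.1.** *Let $\bar z$ be feasible, satisfy (1.4), and have a common S-multiplier $(\alpha,\beta,\gamma)$. Then*
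$$0\in\nabla F(\bar z)+\nabla_zG(\bar x)^\top\alpha+\nabla_z(\nabla_yf)(\bar z)^\top\gamma+\widehat D^*Q\big(\bar z,-\nabla_yf(\bar z)\big)(\gamma). \tag{5.1}$$
*In particular, for $C^\infty$ data and almost every perturbation (1.9), this condition holds at all local solutions satisfying (1.4).*

**Proof.** Put $\bar y^*=-\nabla_yf(\bar z)$. By (1.4), each $(z,y^*)\in\operatorname{gph}Q$ near $(\bar z,\bar y^*)$ has $y^*=\nabla_yg(z)^\top u$ with $u\ge0$ and $u^\top g(z)=0$. Lemma 3.3 gives
$$F(z)+\alpha^\top G(x)+\gamma^\top(\nabla_yf(z)+y^*)\ge F(\bar z)+o\big(\|(z,y^*)-(\bar z,\bar y^*)\|\big).$$
The left-hand side equals $F(\bar z)$ at $(\bar z,\bar y^*)$. Its negative gradient there is therefore a Fréchet normal to $\operatorname{gph}Q$, which is (5.1). □

Finally, we remove (1.4). Its failure at a solution can persist under perturbation, as the example $F=-y$, $f=y$, $g=y^2-x$ shows at the origin. Following [6], we use Fritz John multipliers. In the notation of Section 3, let $q=p+1$, $l=m+1$ and
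$$\phi=(0,\dots,0,-1),\qquad B_i=(\nabla_yg_i,1)\quad(i\le p),\qquad B_{p+1}=(\nabla_yf,1). \tag{5.2}$$
Then $\Lambda$ is the set of Fritz John multipliers with sum one, and (3.3) always holds. We now add the same linear term to all lower level functions:
$$F(z)+a^\top z,\qquad G(x)+c,\qquad f(z)+v^\top y,\qquad g_i(z)+v^\top y+b_i. \tag{5.3}$$

**Theorem 5.2.** *Let $F,G,f,g$ be $C^\infty$, with convex lower level. For almost every $(a,b,c,v)$, the following holds for the data (5.3) and the system (5.2) formed from them.*

1. *The set $Z$ is the closure of the feasible set of (1.1), and all its points are regular.*
2. *A feasible point $\bar z$ is a local solution of (1.1) if and only if statement 2 of Theorem 3.6 holds.*
3. *If $\bar z$ is feasible for (1.1) and $(\bar z,\bar u)$ is a local solution of (3.2), then $\bar z$ solves (1.1) locally if and only if (1.10) holds with the Fritz John multipliers in place of $\Lambda(\bar z)$.*

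**Proof.** Introduce an additional parameter $\tau>0$. Consider the auxiliary system with the perturbed $F,G,g$, with $\phi=\tau(v,-1)$, and with $B$ formed as in (5.2) from the *unperturbed* $f$ and $g$. It satisfies the hypotheses of Theorem 3.7 for $\theta=(c,b,v,\tau)$. Its equation map $\widetilde{\mathcal L}$ is related to the map $\mathcal L$ of (5.2) by
$$\widetilde{\mathcal L}(z,\tau u)=\tau\begin{pmatrix}I_m&-v\\0&1\end{pmatrix}\mathcal L(z,u).$$
The two systems thus differ only by a positive scaling of $u$ and an invertible linear change of $\gamma$. Neither affects regularity. By Fubini's theorem, all points of $Z$ are regular for almost every $(a,b,c,v)$.

The set $Z$ is closed because the multipliers lie in a simplex. It contains the feasible set of (1.1) by the Fritz John theorem. Conversely, let $(\bar z,u)\in\mathcal C$. If $u_{p+1}>0$, then $\bar z$ is feasible for (1.1) by convexity.

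If $u_{p+1}=0$, let $J_1$ be the support of $u$. By the MPCC-LICQ, the Jacobian of $(G_A,g_I,\mathcal L)$ with respect to $(z,u_{J_1})$ has full row rank. The implicit function theorem yields points of $\mathcal C$ with $u_{p+1}>0$ that converge to $(\bar z,u)$. This proves item 1.

Since the objective is continuous, a feasible point of (1.1) is a local solution of (1.1) exactly when it is a local solution over the closure $Z$. Items 2 and 3 now follow from Theorem 3.6. □
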